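# Pathwise two-step asymptotics of scaled Dunkl processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dunkl process moves by a repulsive diffusion inside a Weyl chamber (drift) and by jumps between chambers (exchange). Andraus and Miyashita found that, after scaling, the deviations from the steady state due to these mechanisms decay as $t^{-1}$ and $t^{-1/2}$. We determine how far these exponents improve when the noise driving the diffusion is fixed instead of averaged out. We assume an irreducible root system, starting points off the walls, and multiplicities at least $1/2$ (more than $1/2$ in rank one). One non-random number $\delta>0$ governs both mechanisms. Two scaled radial paths with a common noise, whose initial difference lies in the chamber, approach each other almost surely as $t^{-1-\delta+o(1)}$. Given the radial path, the law of the occupied chamber cannot approach the uniform law faster than $t^{-1/2-\delta+o(1)}$. This lower bound is attained in types A, B, D and E, and in every type at sufficiently strong coupling $\beta$. We give explicit upper and lower bounds on $\delta$, which coincide in rank one. The lower one is asymptotically exact as $\beta\to\infty$, and also for the centered Dyson model with $n\to\infty$ particles, where $\delta\sim1/(\beta n^2)$.

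## I. INTRODUCTION

Dunkl processes [1] are the analogues of Brownian motion in the calculus of Dunkl operators [2]. Each has a radial part, which diffuses in a Weyl chamber and is repelled by its walls, and a jump part, which selects the chamber currently occupied. For the root systems of types A and B, the radial parts are Dyson's model and the square root of the Wishart–Laguerre eigenvalue process.

Andraus and Miyashita [3] showed that the scaled process relaxes in two steps. The asymmetry between chambers is removed by the exchange mechanism and decays as $t^{-1/2}$. The remaining deviation is removed by the drift mechanism and decays as $t^{-1}$. These laws concern expectations. Since the radial path determines the jump rates but is not affected by the jumps [4], one may also fix a radial path and ask how fast each mechanism acts along it.

The closest earlier work is that of Andraus [5]. He studied a master equation for the chamber in which the jump rates are replaced by their expectations, and found an exponent that depends on the coupling $\beta$. We keep the rates random, which in rank at least two leads to products of non-commuting random matrices. For the drift, the usual convexity argument for a common noise (see [6]) gives only $t^{-1/2}$ in the present variables. In type A, the linear equation studied below also appears in work on gap universality [7] and on the eigenvector moment flow [8], where the interest is in short times and many particles.

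Our results hold for irreducible root systems with multiplicities at least $1/2$, and more than $1/2$ in rank one. The first (Theorem 1) states that along almost every path the drift exponent, for suitably ordered starting points, is $1+\delta$, and the exchange exponent is at most $1/2+\delta$, with the same $\delta>0$. The exchange exponent equals $1/2+\delta$ in types A, B, D and E, and in all types for large $\beta$.

To prove this equality we must show that no representation of the Weyl group relaxes more slowly than the reflection representation. For constant rates on the symmetric group, this is Aldous' conjecture, proved by Caputo, Liggett and Richthammer [9]. Kassabov [10] proved the analogue for the simple reflections of any finite Coxeter group, and Cesi [11] treated a family of walks of type B. The literal analogue for general reflection groups is false [12, Sec. 9.3], and for time-dependent rates it fails already in $S_4$. We prove it in types A, D and E for time-dependent rates that decrease along the order of the roots (Lemma 2).

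The second result (Theorem 4) gives the size of the gain. If $N$ is the rank and $\gamma$ is the sum of the renormalized multiplicities, then
$$\frac1{2(\beta\gamma+N-2)}\le\delta\le\frac N{2(\beta\gamma-N)}.$$
The lower bound is asymptotically exact at strong coupling, and in type A as the rank grows.

Section II fixes the notation. Section III states the results and illustrates them in one dimension. The proofs are in Sec. IV, and Sec. V lists the cases left open. Two spectral estimates are proved in the Appendix.

## II. DUNKL PROCESSES AND THE TWO PATHWISE DEVIATIONS

Let $R$ be a reduced irreducible root system spanning $\mathbb R^N$, normalized so that $|\alpha|^2=2$. Denote its reflections by $\sigma_\alpha$, its reflection group by $W$, its positive roots by $R_+$, its simple roots by $\alpha_1,\dots,\alpha_N$ and its open chamber by $C$. Sums over roots run over $R_+$.

As in [3], the multiplicities are $k_\alpha=\beta\kappa(\alpha)/2$, and $\gamma=\sum\kappa(\alpha)$. Put $\nu=N+\beta\gamma$ and $\mu=\beta\gamma/N$. Throughout we assume
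$$k_\alpha\ge\tfrac12\ \text{ for all }\alpha,\qquad \beta\gamma>N. \tag{1}$$
Given the first condition, the second excludes only $N=1$, $k=1/2$.

Irreducibility has two standard consequences. For some $c_0=c_0(R)>0$,
$$\sum k_\alpha\,\alpha\alpha^T=\mu I,\qquad a\cdot a'\ge c_0|a||a'|\quad(a,a'\in\bar C). \tag{2}$$
The first is Schur's lemma. The second holds because the inverse Gram matrix of the simple roots has positive entries.

Define
$$b(y)=\sum\frac{k_\alpha\,\alpha}{\alpha\cdot y},\qquad c_\alpha(y)=\frac{k_\alpha}{(\alpha\cdot y)^2},\qquad L(y)=\sum c_\alpha(y)(1-\sigma_\alpha).$$
The element $L(y)$ acts in every representation of $W$. On $\mathbb R^N$ it acts as $H(y)=\sum c_\alpha(y)\alpha\alpha^T$, and $H(y)y=b(y)$. The Dunkl process has generator
$$\mathcal Gf(y)=\tfrac12\Delta f(y)+b(y)\cdot\nabla f(y)-\sum c_\alpha(y)[f(y)-f(\sigma_\alpha y)].$$
This operator commutes with $W$ and lowers the degree of polynomials by two.

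The radial process started at $x\in C$ is the unique strong solution of
$$dZ_t=dB_t+b(Z_t)\,dt,\qquad Z_0=x.$$
Under (1) it never leaves $C$, and $|Z|$ is a Bessel process of dimension $\nu$ [4, Lemma 11 and its proof].

Given $Z$, let $G_t$ be the Markov chain on $W$ that starts at the identity and jumps from $w$ to $w\sigma_\alpha$ at rate $c_\alpha(Z_t)$. By Itô's formula, $X_t=G_tZ_t$ solves the martingale problem for $\mathcal G$. Its norm is continuous, so it is the Dunkl process ([1]; see [4, Theorem 4]).

The scaled radial process is $Y_t=Z_t/\sqrt t$. This differs from the scaling in [3] by the constant $\sqrt\beta$. Its steady state is the probability measure
$$\pi(dy)\propto e^{-|y|^2/2}\prod(\alpha\cdot y)^{2k_\alpha}\,dy\quad\text{on }C.$$
The transition density and the exponential bound on the Dunkl kernel [1,3] give
$$0<\frac{\mathbb P(Y_t\in dy)}{\pi(dy)}\le e^{|x||y|}\qquad(t\ge1), \tag{3}$$
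and this ratio tends to $1$ as $t\to\infty$. Hence, if $Z_1$ has law $\pi$, the process $(Y_{e^\tau})_{\tau\ge0}$ is stationary and mixing.

Let $K_t(w)=\mathbb P(G_t=w\mid Z)$. Let $Y^x$ and $Y^{x'}$ be driven by the same Brownian motion from $x,x'\in C$. The two pathwise deviations are
$$d_{\rm ex}(t)=\frac12\sum_{w\in W}\Big|K_t(w)-\frac1{|W|}\Big|,\qquad d_{\rm dr}(t)=|Y^x_t-Y^{x'}_t|.$$
Their means control the corrections studied in [3]. Symmetrizing a bounded test function $\phi$ changes $\mathbb E\phi(X_t/\sqrt t)$ by at most $2\|\phi\|_\infty\mathbb Ed_{\rm ex}(t)$. For symmetric Lipschitz $\phi$, changing the starting point changes it by at most $\mathrm{Lip}(\phi)\,\mathbb Ed_{\rm dr}(t)$.

The symbols $\lesssim$ and $\asymp$ hide non-random constants independent of $t\ge1$.

## III. PATHWISE ASYMPTOTIC PROPERTIES

### A. The relaxation exponents ($t\to\infty$)

**Theorem 1.** *Assume (1). There is a number $\delta=\delta(R,k)\in(0,\infty)$ such that the following hold for all $x,x'\in C$.*

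*(a) Almost surely $d_{\rm dr}(t)\le t^{-1-\delta+o(1)}$. If $x-x'\in C$, then almost surely*
$$d_{\rm dr}(t)=t^{-1-\delta+o(1)}.$$

*(b) Almost surely $d_{\rm ex}(t)\ge t^{-1/2-\delta+o(1)}$. If $R$ is of type A, B, D or E, or if $\beta$ exceeds a constant $\beta_0(R,\kappa)$, then almost surely*
$$d_{\rm ex}(t)=t^{-1/2-\delta+o(1)}.$$

*(c) There is no gain in the mean. If $x-x'\in C$, then $\mathbb Ed_{\rm dr}(t)\asymp t^{-1}$. In types A, B, D and E, $\mathbb Ed_{\rm ex}(t)\asymp t^{-1/2}$.*

The theorem rests on two lemmas, the first of which is deterministic. Call continuous rates $c_\alpha(t)\ge0$, $\alpha\in R_+$, *decreasing* if
$$c_\eta(t)\ge c_{\sigma_{\alpha_i}\eta}(t)\quad\text{whenever }\eta\in R_+\text{ and }\alpha_i\cdot\eta<0.$$
The rates $c_\alpha(Z_t)$ are decreasing. For any rates, form $L(t)$ and $H(t)$ as above. Let $J_{r,t}$ be the propagator of $\dot v=-Hv$ from time $r$ to time $t$, and put $J_t=J_{0,t}$.

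**Lemma 2.** *Let the rates be decreasing.*

*(i) $J_{r,t}$ and its transpose map $\bar C$ into itself. If $\zeta\in C$ has distance $\varepsilon$ from the walls, then $|J_t\zeta|\ge\varepsilon\|J_t\|$.*

*(ii) If $\tilde c_\alpha\le c_\alpha$ are also decreasing, with propagator $\tilde J$, then $a\cdot J_ta'\le a\cdot\tilde J_ta'$ for $a,a'\in\bar C$.*

*(iii) Let $R$ be of type A, D or E. Let $\dot f=-L(t)f$ in a finite-dimensional orthogonal representation of $W$, and let $\bar f$ be the $W$-average of $f_0$. Then*
$$\|f_t-\bar f\|\le A_R\,\|J_t\|\,\|f_0\|,$$
*where $A_R$ depends only on $R$.*

**Remark.** Part (iii) fails for arbitrary rates. In $S_4$, run $(12)$ and $(34)$ at very high rates, and then $(13)$ and $(24)$. In the limit $J=0$, while the law of the walk charges only 16 of the 24 permutations.

The second lemma identifies $\delta$.

**Lemma 3.** *Take the rates $c_\alpha(Z_t)$. For $\zeta\in C$ put $v_t=J_t\zeta$ and $Q_t=|v_t|^2/(v_t\cdot Y_t)^2$. Almost surely the limit*
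$$\delta=\lim_{t\to\infty}\frac1{2\log t}\int_1^tQ_r\,\frac{dr}r \tag{4}$$
*exists. It is non-random, finite, independent of $x$ and $\zeta$, and at least $1/(2(\nu-2))$. Moreover,*
$$\|J_t\|=t^{-1/2-\delta+o(1)}\ \text{ a.s.},\qquad \mathbb E\|J_t\|\asymp t^{-1/2}.$$

In one dimension everything is explicit. Take $\kappa=1$ and $\beta>1$. Then $Z$ is a Bessel process of dimension $\beta+1$, and
$$2d_{\rm ex}(t)=J_t=\frac{\partial Z_t}{\partial x}=\exp\Big(-\frac\beta2\int_0^t\frac{dr}{Z_r^2}\Big).$$
The classical law of large numbers for the Bessel clock (see [13]) gives $\delta=1/(2(\beta-1))$. At $\beta=2$, for instance, the sign is forgotten as $t^{-1+o(1)}$ along almost every radial path, but only as $t^{-1/2}$ on average.

### B. The size of the gain ($\beta\to\infty$ or $N\to\infty$)

**Theorem 4.** *Under (1),*
$$\frac1{2(\beta\gamma+N-2)}\le\delta\le\frac N{2(\beta\gamma-N)}. \tag{5}$$
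*Moreover, $2\nu\delta\to1$ in each of the following regimes:*

*(I) $R$ and $\kappa$ are fixed and $\beta\to\infty$. Here $\delta\sim1/(2\beta\gamma)$.*

*(II) $R=A_{n-1}$, $\kappa=1$, $n\to\infty$, and $\beta=\beta_n\ge1$ is arbitrary. Here $\delta\sim1/(\beta n^2)$.*

The proof compares the contraction rate of a vector with the integrand in (4). For $y\in C$ and a unit vector $u\in\bar C$, write
$$\mathcal E=u\cdot H(y)u,\qquad Q=(u\cdot y)^{-2}.$$

**Lemma 5.** *(i) We always have $2\mathcal E\ge\mu Q$.*

*(ii) Along any sequence of parameters in regime (I) or (II), there are sets $\Omega\subset C$ with $N\pi(\Omega^c)\to0$ and the following property. For any choice of $y\in\Omega$ and $u$ along the sequence, $\liminf\mathcal E\ge1/2$, and $\nu Q\to1$ along every subsequence on which $\mathcal E\to1/2$.*

In one dimension (i) is an equality, and both bounds in (5) equal the value found above.

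## IV. PROOFS OF THE RESULTS

### A. Proofs of Theorem 1 and Lemmas 2 and 3

Part (ii) of Lemma 2 is a linear version of the censoring idea of Peres and Winkler [14]. Part (iii) follows Kassabov [10] in measuring distances to the fixed spaces of reflections and working in subgroups of rank two.

*Proof of Lemma 2.* (i) Fix a simple root $\alpha$. The reflection $\sigma_\alpha$ permutes $R_+\setminus\{\alpha\}$. Pair each $\eta\in R_+$ for which $p_\eta:=-\alpha\cdot\eta>0$ with $\eta'=\sigma_\alpha\eta=\eta+p_\eta\alpha$. Summing over these pairs,
$$-\alpha\cdot Hz=-\Big(2c_\alpha+\sum_\eta p_\eta^2c_{\eta'}\Big)\alpha\cdot z+\sum_\eta p_\eta(c_\eta-c_{\eta'})\,\eta\cdot z. \tag{6}$$
So $-H$ has nonnegative off-diagonal entries in the coordinates $\alpha_j\cdot z$, and $J_{r,t}$ preserves $\bar C$. Its transpose is the propagator of the time-reversed rates, so it also preserves $\bar C$.

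For a unit vector $e$, both vectors $J_t(\zeta\pm\varepsilon e)$ lie in $\bar C$. Their scalar product is nonnegative, which says that $\varepsilon|J_te|\le|J_t\zeta|$.

(ii) By Duhamel's formula and (i),
$$a\cdot(\tilde J_t-J_t)a'=\int_0^t\sum(c_\alpha-\tilde c_\alpha)\,(\alpha\cdot\tilde J_{r,t}^Ta)\,(\alpha\cdot J_ra')\,dr\ge0.$$

(iii) Put $P_\eta=1-\sigma_\eta$ and $n_\eta=\|P_\eta f\|$. Define $z(t)\in\bar C$ by $\alpha_j\cdot z=n_{\alpha_j}$ for all $j$.

If $\alpha\cdot\eta=-1$, then $\sigma_\alpha$ and $\sigma_\eta$ generate a copy of $S_3$, and
$$n_{\alpha+\eta}\le n_\alpha+n_\eta. \tag{7}$$
To see this, split $f$ into its three isotypic parts under $S_3$. On the trivial part and on the sign part, the three norms are equal. On the remaining part $\mathbb R^2\otimes U$, we have $\|P_\xi f\|=\sqrt2\,\|(\xi^T\otimes1)f\|$, which is a seminorm in $\xi$. Minkowski's inequality combines the three parts.

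Every non-simple positive root has the form $\alpha+\eta$ with $\alpha$ simple, $\eta\in R_+$ and $\alpha\cdot\eta=-1$. Induction on the height therefore gives
$$n_\eta\le\eta\cdot z\qquad(\eta\in R_+). \tag{8}$$

Now fix a simple root $\alpha$. All $p_\eta$ equal $1$, and
$$L=c_\alpha P_\alpha+\sum_{\eta\perp\alpha}c_\eta P_\eta+\sum_{\alpha\cdot\eta=-1}\big[c_{\eta'}(P_\eta+P_{\eta'})+(c_\eta-c_{\eta'})P_\eta\big].$$
All coefficients here are nonnegative. We bound the contribution of each operator to $\frac12\frac d{dt}n_\alpha^2=-\langle P_\alpha f,P_\alpha Lf\rangle$.

- $P_\alpha$ contributes $-2n_\alpha^2$.
- If $\eta\perp\alpha$, then $P_\eta\ge0$ commutes with $P_\alpha$ and contributes at most $0$.
- The element $P_\alpha+P_\eta+P_{\eta'}$ is central for $S_3$. It equals $0$, $3$ and $6$ on the trivial, two-dimensional and sign representations. The range of $P_\alpha$ is orthogonal to the trivial part, and $P_\alpha=2$ there. So $P_\eta+P_{\eta'}$ commutes with $P_\alpha$ and contributes at most $-n_\alpha^2$.
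- Since $P_\alpha\sigma_\eta=\sigma_\eta P_{\eta'}$, the last operator $P_\eta$ contributes $\langle P_\alpha f,\sigma_\eta P_{\eta'}f\rangle-n_\alpha^2$. This is at most $n_\alpha(n_{\eta'}-n_\alpha)\le n_\alpha\,\eta\cdot z$, by (7) and (8).

Comparison with (6) gives $\frac12\frac d{dt}n_\alpha^2\le-n_\alpha\,\alpha\cdot Hz$. Thus $\alpha\cdot\dot z\le-\alpha\cdot Hz$ wherever $n_\alpha>0$. The same holds at almost every zero of the locally Lipschitz function $n_\alpha$, because there the left side vanishes and the right side is nonnegative by (6).

Hence $-\dot z-Hz\in\bar C$ almost everywhere, and
$$J_tz(0)-z(t)=\int_0^tJ_{r,t}(-\dot z-Hz)\,dr\in\bar C.$$
By (2), $|z(t)|\le\|J_t\|\,|z(0)|$.

Finally, each $w\in W$ is a product of at most $|R_+|$ simple reflections, so $\|f-wf\|\le|R_+|\max_jn_{\alpha_j}$. Average this over $w$, and note that the $W$-average of $f_t$ is constant in time and that $n_{\alpha_j}(0)\le2\|f_0\|$. ∎

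*Proof of Lemma 3.* In the time $\tau=\log t$, the matrix $J_{1,t}$ solves $dJ/d\tau=-H(Y)J$, and it is a contraction. If $Z_1$ has law $\pi$, the ergodic theorems of Kingman and Birkhoff give, almost surely,
$$\frac{\log\|J_{1,t}\|}{\log t}\to-\lambda,\qquad \frac1{\log t}\int_1^t\frac{dr}{|Z_r|^2}\to\int\frac{\pi(dy)}{|y|^2}=\frac1{\nu-2}, \tag{9}$$
with a constant $\lambda\in[0,\infty]$. By (3) and the Markov property, the same limits hold from every $x\in C$. Since $J_1$ is invertible, Lemma 2(i) shows that $\|J_t\|$ and $|v_t|$ also have exponent $-\lambda$.

Put $M_t=v_t\cdot Z_t$. By (2), $c_0|v_t||Z_t|\le M_t\le|v_t||Z_t|$. Because $H(y)y=b(y)$, the drift of $M$ cancels:
$$dM_t=v_t\cdot dB_t. \tag{10}$$
Hence $\log M_t=\log M_1+\mathcal N_t-\frac12\langle\mathcal N\rangle_t$ for a local martingale $\mathcal N$ with
$$\langle\mathcal N\rangle_t=\int_1^t\frac{|v_r|^2}{M_r^2}\,dr=\int_1^tQ_r\,\frac{dr}r.$$
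By (9), the limit points of $\langle\mathcal N\rangle_t/\log t$ lie between $1/(\nu-2)$ and $c_0^{-2}/(\nu-2)$. In particular $\mathcal N_t=o(\log t)$.

Along $t=e^j$, $j\in\mathbb N$, (3) and the Borel–Cantelli lemma give $\log|Z_t|=(\frac12+o(1))\log t$. Therefore
$$\log|v_t|=-\tfrac12\log t-\tfrac12\langle\mathcal N\rangle_t+o(\log t)$$
along this sequence. So $\lambda$ is finite, and (4) holds along the sequence with $\delta=\lambda-1/2\ge1/(2(\nu-2))$. Monotonicity of the integral extends (4) to all $t$. The argument applies equally to the stationary process with $v_1=\zeta$.

Since $|v_t|\le|\zeta|$, the process $M$ is a true martingale. Under the measure $\tilde{\mathbb P}$ with density $M_t/M_0$, the process $Z$ acquires the extra drift $v/M$, whose scalar product with $Z$ equals $1$. So $|Z|$ becomes a Bessel process of dimension $\nu+2$, and
$$\mathbb E\|J_t\|\asymp\mathbb E\frac{M_t}{|Z_t|}=M_0\,\tilde{\mathbb E}\frac1{|Z_t|}\asymp t^{-1/2}.\qquad∎$$

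Let $W$ act on $\ell^2(W)$ by right translation. Then $\dot K_t=-L(Z_t)K_t$. Type B is not covered by Lemma 2(iii) and needs one more lemma.

**Lemma 6.** *In type $B_N$, $N\ge2$, we have $d_{\rm ex}(t)\lesssim\|J_t\|+\Theta_t$, where $0\le\Theta_t\lesssim1$ and $\mathbb E\,\Theta_t^{1/2}\lesssim t^{-1/2}$.*

*Proof.* The chamber is $y_1>\dots>y_N>0$. Write $c_i$ and $c^\pm_{ij}$ for the rates of $\sqrt2e_i$ and $e_i\pm e_j$, so that $c^-_{ij}\ge c^+_{ij}$. Let $\rho_i$ change the sign of $y_i$. For $S\subset\{1,\dots,N\}$, let $f_S$ be the component of $K_t$ on which $\rho_i=-1$ exactly for $i\in S$. Since $\sigma_{e_i+e_j}=(ij)\rho_i\rho_j$,
$$\dot f_S=-2\sum_{i\in S}c_if_S-\sum_{i<j}\big[(c^-_{ij}+c^+_{ij})f_S-(c^-_{ij}\pm c^+_{ij})\,(ij)f_{(ij)S}\big]. \tag{11}$$
The minus sign is taken when $S$ contains exactly one of $i$ and $j$.

Suppose $|S|=m\ge1$. Let $g=(g_S)_{|S|=m}$ solve the scalar system obtained from (11) by deleting the operators $(ij)$, with $g_S(0)=\|f_S(0)\|$. Its off-diagonal coefficients are nonnegative and the norms $\|f_S\|$ form a subsolution, so $\|f_S\|\le g_S$. The scalar system is exactly $\dot p=-Lp$ for the polynomial
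$$p_t(y)=\sum_{|S|=m}g_S(t)\prod_{i\in S}y_i.$$
For $m=1$ this is the reflection representation, so $|g|\lesssim\|J_t\|$. For $m\ge2$ we have $p_t\ge|g|h$ on $C$, with $h(y)=y_{N-m+1}\cdots y_N$.

For $S=\emptyset$, equation (11) is an equation of type $A_{N-1}$. Its rates are proportional to $(Z_i^2+Z_j^2)/(Z_i^2-Z_j^2)^2$, and these are decreasing. By Lemma 2, $\|f_\emptyset-|W|^{-1}\|\lesssim|g|$, where now $g$ solves the corresponding equation in the reflection representation of $S_N$, started in its open chamber. Thus $g_1\ge\dots\ge g_N$ and $\sum g_i=0$. The polynomial $p_t(y)=\sum g_iy_i^2$ solves $\dot p=-Lp$, and on $C$,
$$p_t(y)=\frac1N\sum_{i<j}(g_i-g_j)(y_i^2-y_j^2)\ge|g|h(y),\qquad h(y)=N^{-3/2}(y_1^2-y_N^2).$$

In every case other than $m=1$, the polynomial $p_t$ is homogeneous of degree at least two, and $\mathcal Gp_t=0$. Indeed, $\mathcal G\prod_{i\in S}y_i$ is odd in $m$ variables but has degree $m-2$, and $\mathcal Gy_i^2$ is a constant independent of $i$.

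By Itô's formula, the drift of $p_t(Z_t)$ is $\mathcal Gp_t(Z_t)=0$. So $p_t(Z_t)$ is a nonnegative local martingale and has bounded mean. Also $\mathbb E[1/h(Y_t)]\lesssim1$, by (3) and $2k_\alpha\ge1$. Since $|g|\le p_t(Z_t)/(t\,h(Y_t))$, the Cauchy–Schwarz inequality gives $\mathbb E|g|^{1/2}\lesssim t^{-1/2}$.

Let $\Theta_t$ be the sum of these norms $|g|$ over $m\ne1$. Each is nonincreasing, so $\Theta_t\lesssim1$. ∎

*Proof of Theorem 1.* Take $\delta$ from Lemma 3. We will use (5), whose proof below does not depend on Theorem 1.

*Drift.* The difference $\Delta_t=Z^x_t-Z^{x'}_t$ solves $\dot\Delta=-\tilde H\Delta$ with the decreasing rates
$$\tilde c_\alpha=\frac{k_\alpha}{(\alpha\cdot Z^x_t)(\alpha\cdot Z^{x'}_t)}.$$
If $\zeta=x-x'\in C$, Lemma 2(i) gives $\Delta_t\in\bar C$. Hence $c_\alpha(Z^{x'}_t)\ge\tilde c_\alpha\ge c_\alpha(Z^x_t)$, and Lemma 2(ii) gives
$$\zeta\cdot J^{x'}_t\zeta\le\zeta\cdot\Delta_t\le\zeta\cdot J^x_t\zeta.$$
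By (2) and Lemma 2(i),
$$\|J^{x'}_t\|\lesssim\sqrt t\,d_{\rm dr}(t)\lesssim\|J^x_t\|.$$
Lemma 3 now gives the exact rates in (a) and (c). For general $x,x'\in C$, compare both paths with the one started at $x+x'$.

*Exchange, lower bound.* The matrix $\sum_wK_t(w)w^{-1}$ solves $\dot J=-HJ$ with initial value $I$, so it equals $J_t$. Since $\sum_ww^{-1}=0$, we obtain
$$\|J_t\|\le2d_{\rm ex}(t).$$
This proves the lower bounds in (b) and (c).

*Exchange, upper bound.* In types A, D and E, Lemma 2(iii) gives $d_{\rm ex}(t)\lesssim\|J_t\|$, and Lemma 3 applies.

In type B, Lemma 6 gives $\mathbb E\Theta_t\lesssim t^{-1/2}$, which proves (c). Markov's inequality and the Borel–Cantelli lemma give $\Theta_t\le t^{-1+o(1)}$ along $t=e^j$. Here $\mu\ge N\ge2$, so $\delta\le1/2$ by (5). This proves (b) along the sequence, and then for all $t$ because $d_{\rm ex}$ is nonincreasing.

For general $R$, split $\ell^2(W)$ into the constants, the isotypic component of the reflection representation, and the remainder $\mathcal U$. The part of $K_t$ in the second space has norm at most $\|J_t\|$. Let $\ell(y)$ be the minimum of $1$ and the least eigenvalue of $L(y)$ on $\mathcal U$. By Birkhoff's theorem, the part of $K_t$ in $\mathcal U$ has norm at most
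$$\exp\Big(-\int_1^t\ell(Y_r)\frac{dr}r\Big)=t^{-\int\ell\,d\pi+o(1)}.$$
As $\beta\to\infty$, $\int\ell\,d\pi\to1$ by part 1 of the Appendix, while $\delta\to0$ by (5). So this part is negligible for large $\beta$. ∎

### B. Proofs of Theorem 4 and Lemma 5

*Proof of Lemma 5.* By (2), Hölder's inequality and $0\le\alpha\cdot u\le\sqrt2$,
$$\mu=\sum k_\alpha(\alpha\cdot u)^2\le\Big[\sum k_\alpha(\alpha\cdot u)(\alpha\cdot y)\Big]^{2/3}\Big[\sum\frac{k_\alpha(\alpha\cdot u)^4}{(\alpha\cdot y)^2}\Big]^{1/3}\le(\mu\,u\cdot y)^{2/3}(2\mathcal E)^{1/3}.$$
Cubing gives (i). Part (ii) is proved in the Appendix. ∎

*Proof of Theorem 4.* The lower bound in (5) is part of Lemma 3. Evaluate $\mathcal E$ and $Q$ at $y=Y_t$ and $u=v_t/|v_t|$. Then $d\log|v|/d\tau=-\mathcal E$, so the average of $\mathcal E$ over $\tau$ tends to $1/2+\delta$. The average of $Q$ tends to $2\delta$. Lemma 5(i) gives $1/2+\delta\ge\mu\delta$, which is the upper bound in (5).

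It remains to prove that $\limsup2\nu\delta\le1$. In both regimes $\mu\to\infty$, so we may assume $\mu>3$ and $\nu>6$. Use the stationary process with $v_1=\zeta$. Since $Q=t|v|^2/M^2$, equation (10) and Itô's formula give
$$dQ=-\Psi\,d\tau-2Q^{3/2}\,dB'_\tau,\qquad \Psi=Q(2\mathcal E-1-3Q),$$
where $B'$ is a scalar Brownian motion. We have $Q\le c_0^{-2}|Y|^{-2}$ and $\int|y|^{-6}d\pi<\infty$. So the stochastic integral is a martingale, and for all $T$,
$$\mathbb E\int_0^T\Psi\,d\tau\le\mathbb E\,Q|_{\tau=0}<\infty. \tag{12}$$

Fix $\varepsilon>0$ and put $q=(1+\varepsilon)/\nu$. By Lemma 5(ii), there is $\theta\in(0,1)$ such that, far enough along the sequence, $2\mathcal E\ge1+2\theta$ whenever $y\in\Omega$ and $Q>q$. By Lemma 5(i),
$$\Psi\ge Q\,[2\mathcal E(1-3/\mu)-1].$$
We therefore have the following bounds, uniformly in $y$ and $u$:

- If $y\in\Omega$ and $Q>q$, then eventually $\Psi\ge\theta Q$.
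- If $y\in\Omega$ and $Q\le q$, then $\Psi\ge-o(q)$.
- In all cases, $\Psi\ge(\mu-3)Q^2-Q\ge Q-1/(\mu-3)$.

Together they give
$$\Psi\ge\theta(Q-q)-o(q)-\frac{\mathbf 1_{\Omega^c}(y)}{\mu-3}.$$
Insert this in (12), divide by $T$ and let $T\to\infty$. By (4) and Fatou's lemma,
$$\theta(2\delta-q)\le o(q)+\frac{\pi(\Omega^c)}{\mu-3}=o(1/\nu),$$
where we used $\nu=N(1+\mu)$. Hence $\limsup2\nu\delta\le1+\varepsilon$, and $\varepsilon$ is arbitrary. ∎

## V. CONCLUDING REMARKS

A single matrix $J_t$ links the two mechanisms. It is both the linearization of the radial flow and the conditional mean of $G_t^{-1}$. Consequently, wherever Theorem 1 gives equality, the two pathwise exponents still differ by exactly $1/2$, although both now depend on $\beta$. The exponents of [3], which do not depend on $\beta$, are recovered on averaging because the mean of $\|J_t\|$ is carried by atypical paths. The change of measure in Lemma 3 describes them: their norm behaves as a Bessel process of dimension $\nu+2$ instead of $\nu$.

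Two cases remain open. For $F_4$, $H_3$, $H_4$ and $I_2(m)$ with $m\ge5$, we have matched the lower bound on $d_{\rm ex}$ only for large $\beta$. We have also not treated multiplicities below $1/2$, for which the radial process can reach the walls. It would be interesting to know whether $\delta$ has a closed form in any rank above one.

## APPENDIX: THE EXCHANGE OPERATOR AT TYPICAL CONFIGURATIONS

### 1. Strong coupling

Let $s\in C$ be the point of the peak set, so that $s=\sum\kappa(\alpha)\alpha/(\alpha\cdot s)$ and $|s|^2=\gamma$. Under $\pi$, $y/\sqrt\beta\to s$ in probability as $\beta\to\infty$ [3, Appendix]. Take $\Omega=\{|y/\sqrt\beta-s|\le\varepsilon_\beta\}$, with $\varepsilon_\beta\to0$ so slowly that $\pi(\Omega)\to1$. Uniformly on $\Omega$,
$$L(y)\to L_*=\frac12\sum\frac{\kappa(\alpha)}{(\alpha\cdot s)^2}(1-\sigma_\alpha).$$

This is the Polychronakos–Frahm Hamiltonian [15,16]. We include a short derivation of the spectral facts we need. Identify $\ell^2(W)$ with the functions on the orbit $Ws$. For a homogeneous polynomial $p$ of degree $m$, the expression
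$$\mathcal Ap=\sum\kappa(\alpha)\Big[\frac{\alpha\cdot\nabla p}{\alpha\cdot y}-\frac{p-\sigma_\alpha p}{(\alpha\cdot y)^2}\Big]$$
is a polynomial of degree $m-2$. On $Ws$, the equation for the peak set gives $L_*p=\frac m2p-\frac12\mathcal Ap$.

Every function on $Ws$ is the restriction of a polynomial, so the symmetric operator $L_*$ is triangular with respect to degree. It equals $0$ on constants, $1/2$ on the $N$-dimensional space of linear functions, and is at least $1$ on the orthogonal complement of these.

The linear functions lie in the isotypic component of the reflection representation. Hence $L_*\ge1$ on $\mathcal U$, which gives $\int\ell\,d\pi\to1$.

That isotypic component consists of $N$ copies of $\mathbb R^N$. So on $\mathbb R^N$ the eigenvalue $1/2$ is simple, with eigenvector $s$, and all other eigenvalues are at least $1$. On $\Omega$ it follows that
$$\mathcal E\ge1-\frac{(u\cdot s)^2}{2\gamma}-o(1),\qquad \frac1{\nu Q}=\frac{(u\cdot s)^2}\gamma+o(1).$$
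This proves Lemma 5(ii) in regime (I).

### 2. Many particles

Here $y_1>\dots>y_n$, $\sum y_i=0$, and $\nu\sim\beta n^2/2$. By [17], $\pi$ is the law of the centered ordered eigenvalues of a symmetric tridiagonal matrix with independent entries. The diagonal entries are standard Gaussians, and the off-diagonal entries are $\chi_{j\beta}/\sqrt2$ for $1\le j<n$.

We compare these eigenvalues with Hermite zeros, as in [18]. Chernoff's bound gives $\mathbb P(|\chi_a-\sqrt a|>r)\le2e^{-r^2/2}$ for all $a>0$. With probability $1-O(n^{-3})$, every entry is therefore within $3\sqrt{\log n}$ of the corresponding entry of the matrix with diagonal $0$ and off-diagonal entries $\sqrt{j\beta/2}$. Let $\Omega$ consist of those $y$ whose coordinates are within $12\sqrt{\log n}$ of the ordered eigenvalues of this matrix. By Weyl's inequality, $\pi(\Omega^c)=O(n^{-3})$.

After division by $\sqrt{\beta n/2}$, these eigenvalues are the scaled Hermite zeros. They lie in $[-2,2]$, and their limiting distribution is the semicircle law $\omega$ on that interval. Let $z:[0,1]\to[-2,2]$ be its decreasing quantile function, and put
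$$z_n(a)=\frac{y_{\lceil na\rceil}}{\sqrt{\beta n/2}},\qquad f_n(a)=\sqrt n\,u_{\lceil na\rceil}.$$
For $y\in\Omega$, $z_n\to z$ uniformly. The function $f_n$ is nonincreasing, with mean $0$ and $L^2$ norm $1$. With the convention $0/0=0$,
$$\mathcal E=\frac12\iint\frac{(f_n(a)-f_n(a'))^2}{(z_n(a)-z_n(a'))^2}\,da\,da',\qquad \frac1{\nu Q}=\Big(\int f_nz\Big)^2+o(1). \tag{13}$$

It suffices to consider subsequences on which $\mathcal E\le A$ for some constant $A$. For $0<a_1<1/2$, monotonicity gives $f_n^2\le1/a_1$ on $[a_1,1-a_1]$. By Helly's theorem, $f_n\to f$ almost everywhere along a further subsequence.

No $L^2$ mass is lost at the endpoints. For $a_0<a_1$, restricting (13) to pairs with one point in $(0,a_0)$ and the other in $(a_1,1/2)$ gives
$$A\ge(I(a_1)+o(1))\Big(\frac12\int_0^{a_0}f_n^2-\frac{a_0}{a_1}\Big),\qquad I(a_1)=\int_{a_1}^{1/2}\frac{da}{(2-z(a))^2}.$$
As $a_1\to0$, $I(a_1)\to\int_0^2(2-x)^{-2}\omega(dx)=\infty$. Hence $\lim_{a_0\to0}\limsup_n\int_0^{a_0}f_n^2=0$, and the other endpoint is symmetric. So $f_n\to f$ in $L^2$.

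Regard $f$ as a function of $x=z(a)$. Expand it as $\sum_{m\ge1}\hat f_mU_m$ in the orthonormal Chebyshev polynomials of $\omega$, where $U_1(x)=x$ and $\sum\hat f_m^2=1$. We use the inequality underlying Biane's free Poincaré inequality [19],
$$\sum_m m\hat f_m^2\le\iint\Big(\frac{f(x)-f(x')}{x-x'}\Big)^2\omega(dx)\,\omega(dx'). \tag{14}$$
It holds for every $f\in L^2(\omega)$. Indeed, for $0<r<1$, the Poisson kernel satisfies
$$P_r(x,x')=\sum_{m\ge0}r^mU_m(x)U_m(x')=\frac{1-r^2}{r^2(x-x')^2+(1-r)^2[(1+r)^2-rxx']}\le\frac{1-r^2}{r^2(x-x')^2}.$$
Insert this bound in the identity
$$\sum_m(1-r^m)\hat f_m^2=\frac12\iint(f(x)-f(x'))^2P_r(x,x')\,\omega(dx)\,\omega(dx'),$$
divide by $1-r$ and let $r\to1$ to obtain (14).

By (13), Fatou's lemma and (14), along the subsequence,
$$\liminf\mathcal E\ge\frac12\sum_m m\hat f_m^2\ge1-\frac12\hat f_1^2\ge\frac12,\qquad \frac1{\nu Q}\to\hat f_1^2.$$
If $\mathcal E\to1/2$, then $\hat f_1^2=1$ and $\nu Q\to1$. This proves Lemma 5(ii) in regime (II). ∎
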